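\documentclass{article}
\usepackage[sort,authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\runin[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ron}{\rho^{\mathrm{on}}}
\newcommand{\rsl}{\rho^{\mathrm{sl}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bi}{\mathbf{i}}

\title{\bf Hedged Subnetworks: Optimal Worst-Case Overhead\\ for Per-Layer Resource Constraints in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network whose layers can be sliced at runtime is meant to replace a separately trained model for each choice of layer widths. How much wider must it be to match all of these models? We answer this question for fully-connected ReLU binary classifiers with $L$ hidden layers and unrestricted real weights. Each layer may receive any of the width budgets $b,2b,\dots,rb$, and we take the worst case over data distributions and base widths $b$. Let $\mu=\ln r/\ln\ln r$. For fixed $L\ge2$ and $r\to\infty$, the optimal width overhead of a single sliced network is $\Theta(\mu^{L-1})$. If the budgets are revealed one layer at a time during inference, the optimal overhead with unlimited weight storage is $(1+o(1))\mu^{L-1}/(L-1)!$, and slicing attains this order. For $r\le2^{L-1}$ both overheads are exactly $r$, the cost of always running the largest model. The lower bounds follow from a direct-sum theorem for layer widths: on suitable data, a wide network of the same depth can do essentially no better than run specialized networks side by side, subject to one knapsack constraint per layer.
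\end{abstract}

\section{Introduction}
\label{sec:intro}

The memory and processor time available to an embedded model depend on what else the device is doing. Slimmable networks~\citep{yu2019}, Once-for-All~\citep{cai2020} and MatFormer~\citep{devvrit2024} respond by storing one set of weights and running as much of it as the device can afford. REDS~\citep{corti2023} brings this approach to microcontrollers. It orders the neurons so that a subnetwork is a leading block of every weight matrix, specified by one slicing point per layer. The common goal, stated explicitly by \citet{cai2020}, is for each subnetwork to be as accurate as a network of the same shape trained on its own.

The evidence that this goal can be met is mostly experimental. \citet{corti2023} prove tight ratios of $2/3$ and $1/2$ for bottom-up and top-down selection at two budgets, but these ratios concern a sum of importance scores. For linear models, \citet{zaccone2026} show that nested low-rank submodels can all be optimal. When the budget is a single number, running models of geometrically increasing size loses a constant factor~\citep{russell1991,hu2019}. These results leave two questions open for nonlinear networks with a separate budget in each layer.

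\runin{Weight sharing across shapes}
With $L$ layers and $k$ possible widths there are $k^L$ shapes, most pairs of which are incomparable. A first layer that suits one shape may be useless for another. How many extra neurons does one set of weights need to serve them all?

\runin{Resource changes during inference}
\citet{corti2023} measure a switching time of $38\,\mu$s on a network whose forward pass takes milliseconds. Slicing points could therefore be changed between layers, for example when another process claims part of the activation memory. An early layer then has to be evaluated before the later budgets are known. This difficulty remains even if the device can store any number of models. What does it cost, and is slicing a good way to deal with it?

\runin{Contributions}
We answer both questions in terms of classification error, in the worst case over tasks and network scales. The adaptive networks have the same depth as the networks they must match. Their weights are arbitrary, so the lower bounds apply to every selection, training and fine-tuning method. Let $r$ be the ratio of the largest to the smallest width budget.
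\begin{itemize}
\item We prove a direct-sum theorem that turns any $L$-dimensional knapsack instance into a classification task for wide ReLU networks. It implies that the optimal online overhead equals the value of a finite iterative packing problem, which we call \emph{hedging} (Sec.~\ref{sec:hedging}).
\item For fixed $L\ge2$ and budgets $b,2b,\dots,rb$, we determine the online overhead as $r\to\infty$, including its leading constant, and the order of the overhead of slicing. Both grow as $(\ln r/\ln\ln r)^{L-1}$. For $r\le 2^{L-1}$ both equal the trivial value $r$ (Sec.~\ref{sec:performance}).
\item We give tasks on which exponentially many shapes each admit a perfect network, while at overhead $C<r$ all but $C$ of the corresponding slices of any supernet are arbitrarily close to chance (Sec.~\ref{sec:performance}).
\item We construct a single dense network that attains the optimal order in both settings. The slicing point of each layer depends only on the budget of that layer (Sec.~\ref{sec:slicing}).
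\end{itemize}

Our lower bounds build on the layer-collapse method of \citet{srv2024}. The closest work is the depth hierarchy of \citet{safran2026}, which places small copies of a hard function at points in general position, so that a competing layer is affine on most copies. We take this recursive idea from there. That result compares networks of different depths. Here the depths are equal, and we need to count the neurons of each layer up to a factor $1+\varepsilon$ and to show that different computations cannot share them. Such a statement requires special targets: univariate splines, for example, can be moved between very different shapes at a constant cost in parameters~\citep{daubechies2022}. Our upper bounds start from the geometric rounding used in the anytime methods cited above.

The next section introduces hedging on a small example.

\section{Hedging Applied to a Simple Network}
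\label{sec:example}

Consider three hidden layers, each of which will be granted either $b$ or $4b$ neurons. Suppose that we have trained a model for each of the eight shapes. At runtime we learn that the first budget is $b$. Four of the models are still candidates.

One response is to evaluate the first layers of all four, which takes $4b$ neurons. When the second budget arrives we discard two candidates and continue with the other two. The third budget identifies the model whose output we report. The overheads in the three layers are $4$, $2$ and $1$. Another response is to ignore the budgets and run the largest model, which also has overhead $4$.

Both responses look wasteful. The four candidates solve the same task, so one might expect their first layers to overlap. One might also expect a later layer to make up for a few missing features. We will show that there are tasks on which neither saving is possible, and that the optimal overhead in this example is exactly $4$. The same holds for the four width levels $25\%$, $50\%$, $75\%$ and $100\%$.

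When the range of budgets is large, the two responses can be combined. We round the later budgets up to a coarse grid and keep one candidate per grid point. A coarser grid relieves the first layer and burdens the later ones. Balancing these effects gives the optimal overhead.

\section{Hedged Subnetworks}
\label{sec:hedging}

We first define the two overheads and the hedging problem. We then state the direct-sum theorem and use it to show that hedging is optimal.

\subsection{Cost measures}

A \emph{task} is a distribution of pairs $(z,y)$, where $z$ lies in a bounded subset of some $\R^d$ and $y\in\{-1,1\}$. A \emph{network} has $L$ fully-connected hidden ReLU layers and one affine output, with arbitrary real weights and biases. It predicts $1$ if its output is nonnegative and $-1$ otherwise. We write $\err(F)$ for the probability that $F$ predicts incorrectly. For a vector $n$ of widths, $R(n)$ is the infimum of $\err(F)$ over networks with widths at most $n$. Inequalities between vectors are coordinatewise, and $[K]=\{1,\dots,K\}$.

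A \emph{menu} $\Lambda$ is a finite nonempty set of positive integers, with \emph{range} $r=\max\Lambda/\min\Lambda$. Given a base width $b\in\mathbb N$, a \emph{profile} $w\in\Lambda^L$ assigns the budget $bw_\ell$ to layer $\ell$. A family of networks $(F_w)_{w\in\Lambda^L}$ has \emph{overhead} $C$ if each $F_w$ has widths at most $Cbw$. We consider two kinds of families.
\begin{itemize}
\item A family is \emph{sliced} if there is one network, the \emph{supernet}, from which every $F_w$ is obtained by keeping an initial segment of each hidden layer. The slicing points may depend on all of $w$.
\item A family is \emph{online} if, for every $\ell$, the first $\ell$ hidden layers of $F_w$ depend only on $w_1,\dots,w_\ell$. There is no other restriction on the stored weights.
\end{itemize}
Let $\rsl_L(\Lambda)$ be the infimum of all $C$ such that, for every task, every $b$ and every $\eta>0$, some sliced family of overhead $C$ satisfies
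\begin{equation}
\label{eq:match}
\err(F_w)\le R(bw)+\eta\qquad\text{for all }w\in\Lambda^L .
\end{equation}
Define $\ron_L(\Lambda)$ in the same way for online families. Using a near-optimal network of the largest shape for every profile shows that both are at most $r$.

\subsection{The hedging problem}

A \emph{ranking} is a total order $\preceq$ on $\Lambda^L$ that extends the coordinatewise order. It records which shapes are more accurate. A \emph{hedging rule} of ratio $C$ for this ranking assigns to each profile $w$ sets of candidates $\Lambda^L\supseteq I_1(w)\supseteq\dots\supseteq I_L(w)$ such that
\begin{align}
&\textstyle\sum_{v\in I_\ell(w)}v_\ell\le Cw_\ell\quad\text{for all }\ell,\label{eq:h1}\\
&I_L(w)\text{ contains some }v\succeq w,\label{eq:h2}\\
&I_\ell(w)\text{ depends only on }w_1,\dots,w_\ell .\label{eq:h3}
\end{align}
Thus each layer packs some of the surviving candidates into a knapsack whose capacity has just been revealed, and a sufficiently good candidate must survive to the end. A \emph{weak} rule has to satisfy \eqref{eq:h3} only for $\ell=1$. Let $H_L(\Lambda)$ be the least $C$ for which every ranking has a hedging rule of ratio $C$. Let $H'_L(\Lambda)\le H_L(\Lambda)$ be the corresponding value for weak rules.

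\subsection{Knapsack instances as classification tasks}

In the following theorem, item $i$ is a way of reading the label that needs $bv^i_\ell$ neurons in layer $\ell$. The random set $\Theta$ specifies which items carry the label in a given example. The \emph{key} $\omega$ is the remaining randomness used to generate the input.

\begin{theorem}[Direct sum for layer widths]
\label{thm:sum}
Fix $L\ge1$, vectors $v^1,\dots,v^K$ of $L$ positive integers each, the distribution of a random set $\Theta\subseteq[K]$, and numbers $A\ge1$ and $\varepsilon,\eta\in(0,1)$. For all sufficiently large $b$ there are a task of dimension $O(\log b)$ and a random key $\omega$, independent of $\Theta$, with the following properties.
\begin{enumerate}
\item[(a)] For every nonempty $I\subseteq[K]$, some network with widths at most $b\sum_{i\in I}v^i$ has error $\frac12\Pr(I\cap\Theta=\emptyset)$.
\item[(b)] To every network $F$ with widths $n_1,\dots,n_L\le Ab$ one can assign sets $[K]\supseteq I_1\supseteq\dots\supseteq I_L$ such that
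\[
b\sum_{i\in I_\ell}v^i_\ell\le(1+\varepsilon)n_\ell\quad\text{for all }\ell\text{ and }\omega,
\qquad
\err(F)\ge\tfrac12\Pr(I_L\cap\Theta=\emptyset)-\eta .
\]
The set $I_\ell$ is a function of $\omega$ and the first $\ell$ hidden layers of $F$, and $I_1$ does not depend on $\omega$.
\end{enumerate}
Part (b) remains true if every neuron of $F$, including the output, may read the input and all earlier layers.
\end{theorem}

The proof is in Appendix~\ref{app:sum}. By the last sentence of the theorem, all our lower bounds also hold when the adaptive networks have skip connections.

\subsection{Optimality of hedging}

\begin{theorem}
\label{thm:hedge}
For every depth $L$ and menu $\Lambda$, we have $\ron_L(\Lambda)=H_L(\Lambda)$ and $\rsl_L(\Lambda)\ge H'_L(\Lambda)$.
\end{theorem}

\begin{proof}
Given a task, $b$ and $\eta$, choose for each profile $v$ a network $\cN_v$ with widths $bv$ and error at most $R(bv)+\eta$. Rank profiles higher when $R(bv)$ is smaller, and break ties lexicographically. Take a hedging rule of ratio $H_L(\Lambda)$ for this ranking. Let layer $\ell$ of $F_w$ consist of the $\ell$-th layers of the networks $\cN_v$ with $v\in I_\ell(w)$. Their inputs are available because the sets decrease. Use the output of a candidate given by \eqref{eq:h2}. This online family satisfies \eqref{eq:match}, so $\ron_L(\Lambda)\le H_L(\Lambda)$.

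For the converse, fix $C>\ron_L(\Lambda)$, $\varepsilon\in(0,1)$ and a ranking $v^1\prec\dots\prec v^K$ of $\Lambda^L$. Put $\beta=1/(4K)$, $\eta=\beta^K/4$ and $A=C\max\Lambda$. Let $\Theta=\{i:U>\beta^i\}$ with $U$ uniform on $[0,1]$. For a fixed set $I$ we have $\Pr(I\cap\Theta=\emptyset)=\beta^{\max I}$, where $\max\emptyset=0$. On the task of Theorem~\ref{thm:sum}, part (a) gives $R(bv^i)\le\beta^i/2$.

Take an online family of overhead $C$ that satisfies \eqref{eq:match}, and let $I_\ell(w)$ be the sets assigned to $F_w$. Part (b) gives
\[
\E\,\beta^{\max I_L(v^i)}\le\beta^i+4\eta\le2\beta^i .
\]
By Markov's inequality, $\Pr(\max I_L(v^i)<i)\le2\beta$. Since $2\beta K<1$, there is one key for which \eqref{eq:h2} holds at every profile. For this key the sets form a hedging rule of ratio $(1+\varepsilon)C$. Hence $H_L(\Lambda)\le\ron_L(\Lambda)$.

For a sliced family, extend the first layer of each $F_w$ to the longest segment used by any profile with the same $w_1$. Give the added neurons zero outgoing weights in $F_w$. The errors and the overhead bound are preserved, and the first layer now depends only on $w_1$. The same argument then yields a weak rule.
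\end{proof}

\section{Worst-Case Performance}
\label{sec:performance}

\subsection{Optimal overhead}

Our main result gives the overhead at every fixed depth of at least two.

\begin{theorem}
\label{thm:main}
Fix $L\ge2$ and put $\mu=\ln r/\ln\ln r$. As $r\to\infty$,
\[
\ron_L([r])=(1+o(1))\,\frac{\mu^{L-1}}{(L-1)!}
\qquad\text{and}\qquad
\rsl_L([r])=\Theta(\mu^{L-1}),
\]
where the implied constants depend only on $L$. Overhead $O(\mu^{L-1})$ is attained by families that are both sliced and online.
\end{theorem}

Appendix~\ref{app:hedge} shows that $H_L([r])=(1+o(1))\mu^{L-1}/(L-1)!$ and $H'_L([r])=\Omega(\mu^{L-1})$. Together with Theorem~\ref{thm:hedge} and the construction in Sec.~\ref{sec:slicing}, this proves Theorem~\ref{thm:main}.

Deployed models usually have many layers and a small range. In that regime the overhead can be determined exactly.

\begin{theorem}
\label{thm:small}
For every menu $\Lambda$ of range $r$, both $\ron_L(\Lambda)$ and $\rsl_L(\Lambda)$ are at least $\min\{r,2^{L-1}\}$. In particular, both equal $r$ when $r\le2^{L-1}$. If $|\Lambda|=2$, then $\ron_L(\Lambda)=\min\{r,2^{L-1}\}$.
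\end{theorem}

\begin{proof}
Let $T(v)=\{\ell\ge2:v_\ell=\max\Lambda\}$. Rank the profiles by $|T(v)|$, with ties broken lexicographically, and take a weak rule of ratio $C<r$. Consider the $2^{L-1}$ profiles $w$ with $w_1=\min\Lambda$ and all other entries in $\{\min\Lambda,\max\Lambda\}$. By \eqref{eq:h1}, every $v\in I_L(w)$ has $T(v)\subseteq T(w)$. By \eqref{eq:h2}, one of them has $T(v)=T(w)$. The common set $I_1$ of these profiles therefore has at least $2^{L-1}$ elements, and \eqref{eq:h1} gives $C\ge2^{L-1}$. Now apply Theorem~\ref{thm:hedge}. If $|\Lambda|=2$, keeping all profiles that agree with the revealed budgets is a hedging rule of ratio $2^{L-1}$.
\end{proof}

\subsection{Loss of accuracy}

The definition of the overhead asks for an arbitrarily small tolerance $\eta$. The next result shows that weight sharing can also cause the largest possible loss.

\begin{corollary}
\label{cor:chance}
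Let $C\ge1$. Let $V\subseteq\Lambda^L$ be a set of profiles with the same first entry such that, for any distinct $v,w\in V$, some layer has $v_\ell>Cw_\ell$. For every $\eta\in(0,1)$ and all sufficiently large $b$, there is a task with $R(bw)=0$ for all $w\in V$ on which the following holds. In every sliced or online family of overhead $C$, at most $C$ of the networks $F_w$ with $w\in V$ have error below $\frac12-\eta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sum} with item set $V$, with $\Theta=V$, and with $A=C\max\Lambda$. Choose $\varepsilon$ so small that the hypothesis also holds for $(1+\varepsilon)C$ and that $\lfloor(1+\varepsilon)C\rfloor\le C$. Part (a) gives $R(bw)=0$. As in the proof of Theorem~\ref{thm:hedge}, we may assume that the networks $F_w$ with $w\in V$ have the same first layer. They then have the same deterministic set $I_1$, and $|I_1|\le C$. The width constraints give $I_L(w)\subseteq\{w\}\cap I_1$. For $w\notin I_1$, part (b) gives $\err(F_w)\ge\frac12-\eta$.
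\end{proof}

For any $C<r$ we can take for $V$ the profiles in $\{1\}\times\{1,r\}^{L-1}$ with exactly $\lfloor(L-1)/2\rfloor$ entries equal to $r$. With $13$ hidden layers and $r=4$, this gives $924$ shapes that each admit a perfect classifier. In any supernet with overhead below $4$, at least $921$ of the corresponding slices have error at least $\frac12-\eta$.

\subsection{Accuracy as a function of the widths}

Knapsack-based selection models the value of a subnetwork as a sum of scores. The optimal error $R$ is clearly monotone in the widths. Without assumptions on the data, it has no further structure on which such a model could rely.

\begin{corollary}
\label{cor:table}
Let $f:\Lambda^L\to[0,\frac12]$ be nonincreasing in each coordinate and let $\eta\in(0,1)$. For all sufficiently large $b$ there is a task with $f(w)-\eta\le R(bw)\le f(w)$ for all $w\in\Lambda^L$.
\end{corollary}

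\begin{proof}
Apply Theorem~\ref{thm:sum} with item set $\Lambda^L$, $A=\max\Lambda$, $\varepsilon<1/\max\Lambda$ and $\Theta=\{v:U>2f(v)\}$, where $U$ is uniform on $[0,1]$. Part (a) gives the upper bound. For a network with widths at most $bw$, each $v\in I_L$ satisfies $v\le(1+\varepsilon)w$, and hence $v\le w$ by integrality. So $I_L\cap\Theta=\emptyset$ whenever $U\le2f(w)$, and part (b) gives the lower bound.
\end{proof}

\section{Hedging with One Set of Weights}
\label{sec:slicing}

We now construct the supernet of Theorem~\ref{thm:main}. The first layer is the most heavily loaded, so its budget can be rounded only by a constant factor. This leaves about $\log_2r$ first-layer levels. Giving each level its own neurons in the later layers would exceed the target overhead. Instead we write the level with two digits, and index the neurons of even layers by one digit and those of odd layers by the other. A pair of adjacent blocks then identifies the level, and the weights between them can be chosen accordingly.

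\subsection{Candidates and shells}

Fix a task, $b$ and $\eta$, and let $r$ be large. Put
\[
q=\lceil(\ln r)^{1/4}\rceil,\qquad M=\lceil\log_qr\rceil+1=O(\mu),\qquad J=\lceil\log_2r\rceil+1,\qquad Q=\lceil\sqrt J\rceil .
\]
Round each profile up to $(2^j,q^{i_2},\dots,q^{i_L})$, where $0\le j<J$ and $\bi=(i_2,\dots,i_L)\in\{0,\dots,M-1\}^{L-1}$. For each $(j,\bi)$ choose a candidate $\cN_{j,\bi}$ with $b$ times these widths and error within $\eta$ of optimal.

We put the candidates in a normal form. Adding a constant neuron to each layer removes all biases after the first layer. By positive homogeneity of the ReLU, the absolute values of the output weights can be moved into the last hidden layer. After padding with zero neurons, that layer has $2(bq^{i_L}+1)$ neurons, with output weight $1$ on the first half and $-1$ on the second. Neither the output weights nor the size of a layer $\ell\ge2$ now depends on $j$, and this size is at most $4bq^{i_\ell}$.

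Each layer of the supernet is a sequence of \emph{shells}, numbered from $0$. The slice $(j,\bi)$ keeps shells $0,\dots,j$ of layer $1$ and shells $0,\dots,i_\ell$ of each layer $\ell\ge2$. We may design the network as if only the last retained shell of a layer were visible to the next layer or to the output. To arrange this, add to shell $k+1$ a copy of each original neuron of shell $k$, with the same incoming weights and bias and with opposite outgoing weights. All earlier shells then cancel, and the widths at most double.

\subsection{Weight layout}

Write $j=j_0+Qj_1$ with $0\le j_0,j_1<Q$. Let $d_\ell(j)=j_0$ for even $\ell$ and $d_\ell(j)=j_1$ for odd $\ell$.

Shell $j$ of layer $1$ contains the first layers of $\cN_{j,\bi}$ for all $\bi$. It also contains $2Q$ constant \emph{control} neurons holding the one-hot encodings of $j_0$ and $j_1$. Shell $k$ of a layer $\ell\ge2$ contains $2Q$ control neurons that copy the visible ones of the previous layer. It also contains a block $(\alpha,\bi)$ for each $0\le\alpha<Q$ and each $\bi$ with $i_\ell=k$. This block has the size of layer $\ell$ of the candidates $\cN_{j,\bi}$. The remaining nonzero weights are as follows, and the blocks and the output have no biases.
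\begin{itemize}
\item The first layer of $\cN_{j,\bi}$ feeds every block $(\alpha,\bi)$ of layer $2$ through the second weight matrix of $\cN_{j,\bi}$.
\item For $\ell\ge3$, block $(d_{\ell-1}(j),\bi)$ of layer $\ell-1$ feeds block $(d_\ell(j),\bi)$ of layer $\ell$ through the $\ell$-th weight matrix of $\cN_{j,\bi}$. These assignments do not conflict, since the two digits determine $j$.
\item Each neuron of a block $(\alpha,\bi)$ in layer $\ell$ receives weight $-B$ from every control neuron that indicates a value $d_\ell(j)\ne\alpha$. The input is bounded, so $B$ can be chosen, layer by layer, large enough to switch the block off.
\item The blocks of layer $L$ have the output weights $\pm1$ of the normal form.
\end{itemize}

Consider the slice $(j,\bi)$ and a visible block $(\alpha,\bi')$ of layer $\ell$. By induction on $\ell$, this block equals layer $\ell$ of $\cN_{j,\bi'}$ if $\alpha=d_\ell(j)$ and $\bi'$ agrees with $\bi$ in positions $2,\dots,\ell$. Otherwise it is zero, because it is switched off or receives only zero inputs. Hence the slice computes the output of $\cN_{j,\bi}$, and \eqref{eq:match} holds.

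The shell sizes grow geometrically, apart from the control neurons. Since $2^j<2w_1$ and $q^{i_\ell}<qw_\ell$, the slice has width $O((M^{L-1}+Q)\,bw_1)$ in layer $1$ and $O(qQM^{L-2}\,bw_\ell)$ in layer $\ell\ge2$. We have $qQ=O((\ln r)^{3/4})=o(\mu)$, so the overhead is $O(\mu^{L-1})$. Each slicing point is a nondecreasing function of the budget of its own layer. The family is therefore online, and larger profiles receive slices that contain those of smaller profiles.

\section{Conclusion}
\label{sec:conclusion}

For ReLU classifiers of a given depth, the best worst-case response to unknown per-layer budgets is to run several candidates side by side and discard them as the budgets arrive. At fixed depth, leading slices of one dense network come within a constant factor of this optimum. Once the number of hidden layers is at least $1+\log_2r$, neither sliced nor online families have a better worst-case overhead than the largest model.

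Several limitations suggest further work. First, the hard tasks need a large base width and hide the label at a very fine scale, so their optimal networks have large weights. We do not know the overhead under a bound on the weights or a margin assumption. Second, our results concern all profiles of a menu. They do not contradict the good accuracy that \citet{corti2023} observe along one chain of subnetworks on natural data. Third, the upper bounds assume that near-optimal candidates are given and do not address the cost of training or storing them. Extensions to convolutions, attention and adaptive networks of greater depth remain open.

\appendix

\section{Direct-Sum Theory}
\label{app:sum}

This appendix proves Theorem~\ref{thm:sum}. Each item hides a number under $L$ stages of random encoding, and one layer of the prescribed width can undo one stage. We will show that each neuron helps with at most one item. An item that gets too few neurons in some layer falls one stage behind and never catches up. All asymptotic notation refers to $b\to\infty$ with the other parameters of the theorem fixed.

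\paragraph{Encoding.}
Put $\tau=\lceil2\log_2b\rceil$ and $D_L=1$. For $\ell=L,\dots,1$ define
\[
t_\ell=\lceil6(D_\ell+\tau)/\varepsilon\rceil,\qquad
D_{\ell-1}=t_\ell+D_\ell,\qquad
m^i_\ell=\lfloor(bv^i_\ell-D_\ell)/t_\ell\rfloor .
\]
All $t_\ell$ and $D_\ell$ are $O(\log b)$, and $m=\min_{i,\ell}m^i_\ell=\Omega(b/\log b)$.

Stage $\ell$ of item $i$ has $t_\ell$ \emph{key coordinates}. For each key coordinate $s$ choose $m^i_\ell$ points in $(0,\frac12)^2$. Choose them so that the coordinates of all points, over all items and stages, are algebraically independent over $\mathbb Q$. The abscissas of these points are the \emph{knots} of $s$. Let $h_s:\R\to\R$ interpolate the points linearly and be constant to the left and to the right of them. It is a constant plus a linear combination of $m^i_\ell$ ReLUs, and its slope changes at every knot. Let $\Delta\in(0,\frac12)$ be the least distance between two knots, and let $\lambda>0$ be the least absolute change of slope at a knot.

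For a given stage write $h(\xi)=(h_s(\xi_s))_s$. Choose a $D_\ell\times t_\ell$ matrix $G$ in which any $D_\ell$ columns are linearly independent, for example a Vandermonde matrix. Scale it so that $\xi\mapsto Gh(\xi)$ is $1$-Lipschitz and bounded by $\frac12$ in the maximum norm. We omit the indices $i,\ell$ from $G$, $h$ and $\xi$.

For every key coordinate $s$, the key $\omega$ contains a uniformly chosen knot $a_s$ and an \emph{offset} $x_s$ that is uniform on $[-1,1]$. All these variables are independent. Two scales $0<\delta'\le\delta\le\Delta/4$ will be fixed below. Given $u\in[-1,1]^K$, define
\begin{equation}
\label{eq:enc}
z^i_L=u_i,\qquad
z^i_{\ell-1}=\bigl(\xi,\;Gh(\xi)+\delta'z^i_\ell\bigr)\in[-1,1]^{D_{\ell-1}},\qquad
\xi=a+\delta x,
\end{equation}
where $a$ and $x$ belong to stage $\ell$ of item $i$. We call the last $D_\ell$ coordinates of $z^i_{\ell-1}$ its \emph{payload coordinates}. To draw an example of the task, take a uniform label $y$, the set $\Theta$ and the key $\omega$ independently. Put $u_i=y$ for $i\in\Theta$ and $u_i=0$ otherwise. The input is $z=(z^1_0,\dots,z^K_0)$.

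\paragraph{Decoding.}
By \eqref{eq:enc}, $z^i_\ell$ is an affine function of $h(\xi)$ and the payload coordinates of $z^i_{\ell-1}$. Computing $h(\xi)$ takes $t_\ell m^i_\ell$ ReLUs. Each payload coordinate is bounded and can be passed through one shifted ReLU. The total is at most $bv^i_\ell$, so a network with widths at most $bv^i$ outputs $u_i$. Run these networks side by side for $i\in I$ and add their outputs. The prediction is correct if $I\cap\Theta\ne\emptyset$, and is correct with probability $\frac12$ otherwise. This proves part (a).

\paragraph{Anti-concentration.}
The first lemma shows that a few unknown offsets suffice to randomize any affine function that involves the payload.

\begin{lemma}
\label{lem:offset}
There is $\theta\in(0,1]$, independent of $\delta$ and $\delta'$, with the following property. Consider stage $\ell$ of an item. Fix its knots and some of its offsets, leaving at least $D_\ell+\tau$ offsets random. Then for all $e\in\R$, $c\in\R^{t_\ell}$, $g\in\R^{D_\ell}\setminus\{0\}$ and $\sigma>0$,
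\[
\Pr\bigl(|e+c\cdot\xi+g\cdot Gh(\xi)|\le\sigma\delta\|g\|_1\bigr)\le2^{-\tau}+\sigma/\theta .
\]
\end{lemma}

\begin{proof}
The maximum of $|(G^\top g)_s|$ over any $D_\ell$ indices $s$ is a norm of $g$. Hence there is $\theta_1>0$, common to all stages, such that fewer than $D_\ell$ indices satisfy $|(G^\top g)_s|<\theta_1\|g\|_1$. Choose $\tau$ other indices whose offsets are random. For each of them, $c_s\xi_s+(G^\top g)_sh_s(\xi_s)$ is affine in $x_s$ on $[-1,0]$ and on $[0,1]$. The two slopes differ by at least $\delta\lambda\theta_1\|g\|_1$. On one of the two intervals, which we call steep, the absolute slope is therefore at least half of this amount.

With probability $1-2^{-\tau}$, one of the chosen offsets lies in its steep interval. Condition on the signs of all offsets and on the values of all offsets except the first such one. The latter is uniform on an interval of length one, so the event in the lemma has conditional probability at most $4\sigma/(\lambda\theta_1)$. Take $\theta=\min\{1,\lambda\theta_1/4\}$.
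\end{proof}

Put $\gamma=\min\{b^{-2},\Delta/20\}$. For a stage $\ell$ and a set $I$ of items, let $Z=(z^i_{\ell-1})_{i\in I}$. Let $Z^\circ$ be the vector obtained by replacing each $z^i_{\ell-1}$ with the corresponding $(a,Gh(a))$. It depends only on the knots of stage $\ell$, and $\|Z-Z^\circ\|_\infty\le2\delta$. Call a nonzero coefficient vector $c$ for $Z$ \emph{axial} if $|c_s|>(1-\gamma)\|c\|_1$ for some key coordinate $s$. This coordinate is then unique.

\begin{lemma}
\label{lem:knot}
There is $\kappa>0$, independent of $\delta$ and $\delta'$, such that for all $\ell$, $I$ and $e\in\R$ and all nonzero $c$ that are not axial,
\[
\Pr\bigl(|e+c\cdot Z^\circ|\le\kappa\|c\|_1\bigr)\le8/m^2 .
\]
\end{lemma}

\begin{proof}
We first treat $\kappa=0$. We have $c\cdot Z^\circ=\sum_s\varphi_s(a_s,h_s(a_s))$, where $s$ runs over the key coordinates and each $\varphi_s$ is a linear form on $\R^2$. At least two of these forms are nonzero. Indeed, if the payload coefficients $g$ of some item are not all zero, then $G^\top g$ has at least $t_\ell-D_\ell+1\ge2$ nonzero entries. Otherwise two key coordinates have nonzero coefficients, because $c$ is not axial.

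Condition on all knots except those of two such coordinates. The solutions of $e+c\cdot Z^\circ=0$ form a bipartite graph on their two point sets. Its degrees are at most two, since no three points are collinear. It has no matching of size five, since five points of $\R^4$ with algebraically independent coordinates do not lie on a hyperplane. By K\H{o}nig's theorem it has a vertex cover of size at most four, and thus at most eight edges. This gives the bound $8/m^2$.

Now suppose that no positive $\kappa$ works. Take counterexamples with $\|c\|_1=1$ and $\kappa\to0$. Their constants $e$ are bounded, and $Z^\circ$ takes finitely many values. Along a subsequence, $\ell$ and $I$ are constant, $(c,e)$ converges, and the set of values of $Z^\circ$ that satisfy the inequality is constant. The limit of $c$ is nonzero and not axial, which contradicts the case $\kappa=0$.
\end{proof}

We now fix the two scales:
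\[
\delta=\min\{\Delta/4,\kappa/3\},\qquad\delta'=\frac{\gamma\delta\theta}{Kb^2}.
\]

\paragraph{Assigning neurons to items.}
Let $F$ be a network as in part (b), possibly with skip connections. We reveal the key in $L$ rounds. Every decision to reveal an entry depends only on entries revealed before. The unrevealed entries therefore remain independent with their original distributions.

A \emph{completion} is a choice of the unrevealed entries together with a vector $u\in[-1,1]^K$. A neuron is \emph{settled} if its preactivation is nonnegative for all completions or negative for all completions. We start with $I_0=[K]$ and aim for the following state after round $\ell$.
\begin{enumerate}
\item[(i)] For $i\in I_\ell$, exactly the stages $1,\dots,\ell$ have been revealed.
\item[(ii)] For $i\notin I_\ell$, the stages $1,\dots,\ell-1$ and the knots of stage $\ell$ have been revealed. At least $D_\ell+\tau$ offsets of stage $\ell$, and all later stages, are unrevealed.
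\item[(iii)] All neurons in layers $1,\dots,\ell$ are settled.
\end{enumerate}
If this state is not reached, round $\ell$ \emph{fails}. In that case we stop and let $I_{\ell+1},\dots,I_L$ be empty.

Suppose that the rounds before round $\ell$ have succeeded. Call the items outside $I_{\ell-1}$ \emph{late}; there are none for $\ell=1$. By (iii), the preactivation $p$ of a neuron in layer $\ell$ agrees on all completions with the affine function of the input given by the known activation pattern. Once its first $k$ stages are revealed, $z^i_0$ is a known affine function of $z^i_k$. So $p$ is a known affine function of $Z=(z^i_{\ell-1})_{i\in I_{\ell-1}}$ and of the vectors $z^i_{\ell-2}$ of the late items. Expanding the latter by \eqref{eq:enc} gives
\begin{equation}
\label{eq:p}
p=e+\sum_{i\text{ late}}Y_i+c\cdot Z+\delta'\sum_{i\text{ late}}g^i\cdot z^i_{\ell-1},
\qquad Y_i=c^i\cdot\xi+g^i\cdot Gh(\xi),
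\end{equation}
where $Y_i$ involves only stage $\ell-1$ of item $i$. Put $N=\|c\|_1$ and $S=\delta'\sum_{i\text{ late}}\|g^i\|_1$. The last term of $p$ has absolute value at most $S$. Round $\ell$ has four steps.
\begin{enumerate}
\item Reveal the remaining offsets of stage $\ell-1$ of the late items. The number $e'=e+\sum_iY_i$ is now known for each neuron of layer $\ell$.
\item If a neuron has an axial vector $c$ with key coordinate $s$, the item containing $s$ \emph{owns} it. The neuron \emph{marks} the knot of $s$ nearest to $-e'/c_s$, taking the smaller one in a tie.
\item Let $I_\ell$ consist of the items $i\in I_{\ell-1}$ that own at least $bv^i_\ell/(1+\varepsilon)$ neurons of layer $\ell$.
\item Reveal the knots of stage $\ell$ of all items. For items in $I_\ell$, reveal all offsets of this stage. For items in $I_{\ell-1}\setminus I_\ell$, reveal $x_s$ exactly when $a_s$ is marked.
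\end{enumerate}
A neuron has at most one owner, so $b\sum_{i\in I_\ell}v^i_\ell\le(1+\varepsilon)n_\ell$. The set $I_\ell$ depends only on $\omega$ and the first $\ell$ layers, and $I_1$ is determined before anything is revealed. It remains to prove the bound on the error.

\paragraph{Failure probability.}
We condition on the state at the start of round $\ell$. Property (i) holds by construction. Property (ii) needs an argument only for an item $i\in I_{\ell-1}\setminus I_\ell$. For large $b$, the number of marked knots in its stage $\ell$ is at most
\[
bv^i_\ell/(1+\varepsilon)\le(1-\varepsilon/3)\,t_\ell m^i_\ell .
\]
The marks are placed before the knots are revealed. Given the marks, the number of unrevealed offsets is thus a sum of independent indicators with mean at least $\varepsilon t_\ell/3\ge2(D_\ell+\tau)$. By the Chernoff bound, it is less than $D_\ell+\tau$ with probability at most $\exp(-\tau/4)$.

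For (iii), fix a neuron of layer $\ell$. If $N=S=0$, it is settled after Step 1. Otherwise let $p^*$ be the value of $p$ at the actual key and $u=0$. After the round, $p$ varies by at most $4\delta N+2S$ over all completions. If the neuron is not settled, $|p^*|$ is at most the variation of $p$. There are three cases, and the case is determined at the start of the round.

\medskip
\textit{Case 1: $S\ge\gamma\delta N$.}
Here $S>0$, and an unsettled neuron has $|p^*|\le6S/\gamma$. Choose a late item $i$ with the largest $\|g^i\|_1$. Then
\[
6S/\gamma\le6K\delta'\|g^i\|_1/\gamma=6\theta b^{-2}\,\delta\|g^i\|_1 .
\]
Condition on the whole key except the offsets of item $i$ that are revealed in Step 1. There are at least $D_{\ell-1}+\tau$ of them, and in \eqref{eq:p} they affect only $Y_i$. By Lemma~\ref{lem:offset}, the neuron is unsettled with probability at most $2^{-\tau}+6b^{-2}\le7b^{-2}$.

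\medskip
\textit{Case 2: $S<\gamma\delta N$ and $c$ is not axial.}
On every completion, $p$ differs from $e'+c\cdot Z^\circ$ by at most $2\delta N+S\le3\delta N$. An unsettled neuron therefore has $|e'+c\cdot Z^\circ|\le\kappa N$. The knots of stage $\ell$ are independent of $e'$, so Lemma~\ref{lem:knot} bounds the probability by $8/m^2$.

\medskip
\textit{Case 3: $S<\gamma\delta N$ and $c$ is axial with key coordinate $s$.}
Now $|p-e'-c_s\xi_s|\le\gamma N+S\le2\gamma N$. If $a_s$ is not the knot marked by this neuron, then $|a_s+e'/c_s|\ge\Delta/2$. In that event $e'+c_s\xi_s$ has the same sign for all offsets, and
\[
|e'+c_s\xi_s|\ge\tfrac N2\bigl(\tfrac\Delta2-\delta\bigr)\ge N\Delta/8>2\gamma N,
\]
so the neuron is settled. If $a_s$ is the marked knot, then Step 4 reveals $x_s$. The variation of $p$ is then at most $4\delta\gamma N+2S\le6\gamma\delta N$. Thus an unsettled neuron always has $|p^*|\le6\gamma\delta N$.

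Condition on the whole key except $x_s$. The payload coordinates are $1$-Lipschitz in $\xi_s$, and their coefficients have total absolute value at most $\gamma N$. Hence $p^*$ is monotone in $x_s$ with absolute slope at least $(1-2\gamma)\delta N\ge\delta N/2$. The inequality $|p^*|\le6\gamma\delta N$ confines $x_s$ to an interval of length at most $24\gamma$, which has probability at most $12\gamma\le12b^{-2}$.

\medskip
There are at most $LAb$ hidden neurons. The probability that some round fails is therefore at most
\begin{equation}
\label{eq:fail}
KL\exp(-\tau/4)+LAb\Bigl(\frac{12}{b^2}+\frac8{m^2}\Bigr)=o(1),
\end{equation}
uniformly in the weights of $F$.

\paragraph{The output.}
Suppose that all rounds succeed. Condition on the revealed entries and on $\Theta$, and suppose that $I_L\cap\Theta=\emptyset$. The two labels correspond to the vectors $u=\pm\mathbf 1_\Theta$, which vanish on $I_L$. As in \eqref{eq:p}, the two outputs of $F$ have the form
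\[
p_\pm=e+\sum_{i\notin I_L}Y_i\pm\delta'\sum_{i\in\Theta}g^i ,
\]
where $Y_i$ involves only stage $L$ of item $i$, and each $g^i$ is a known scalar. Put $S=\delta'\sum_{i\notin I_L}|g^i|$. If the two predictions differ, then $S>0$ and $|p_+|\le2S$. As in Case 1, Lemma~\ref{lem:offset} applied to an item $i\notin I_L$ with the largest $|g^i|$ bounds the probability of this event by $7b^{-2}$. If the predictions agree, $F$ is wrong for exactly one of the two equally likely labels. Together with \eqref{eq:fail}, this gives
\[
\err(F)\ge\tfrac12\Pr(I_L\cap\Theta=\emptyset)-o(1)
\]
uniformly in $F$, and Theorem~\ref{thm:sum} follows. \qed

\section{Hedging Theory}
\label{app:hedge}

This appendix evaluates the hedging problem for the menu $[r]$. Here $L\ge2$ is fixed, $r\to\infty$ and $\mu=\ln r/\ln\ln r$.

\begin{theorem}
$H_L([r])=(1+o(1))\,\mu^{L-1}/(L-1)!$ and $H'_L([r])=\Omega(\mu^{L-1})$.
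\end{theorem}

\begin{proof}
For the upper bound, put $q_\ell=\lceil\mu^{\ell-1}/\ln\ln r\rceil$ for $2\le\ell\le L$. Given $w$, leave $w_1$ unchanged and round each other $w_\ell$ up to a power of $q_\ell$, or to $r$ if that is smaller. Call the result $\hat w$. Since $\ln q_\ell=(\ell-1+o(1))\ln\ln r$, coordinate $\ell$ has $(1+o(1))\mu/(\ell-1)$ rounded values.

Let $I_\ell(w)$ consist of all rounded profiles that agree with $\hat w$ in the first $\ell$ coordinates. Then $I_L(w)=\{\hat w\}$, and $\hat w\succeq w$ in every ranking. The ratio in layer $1$ is $(1+o(1))\mu^{L-1}/(L-1)!$. In a layer $\ell\ge2$ it is at most $q_\ell\cdot O(\mu^{L-\ell})=o(\mu^{L-1})$. This proves the upper bound.

\medskip
For the lower bounds, put instead $q_\ell=\lceil(\ln r)^{\ell-1}\rceil$. The \emph{cell} of a profile $v$ is the vector $k(v)$ with entries $k_\ell(v)=\lfloor\log_{q_\ell}v_\ell\rfloor$ for $2\le\ell\le L$. Entry $\ell$ takes $M_\ell=(1+o(1))\mu/(\ell-1)$ values. Rank the profiles by $\sum_\ell k_\ell(v)$, with ties broken lexicographically. A \emph{grid profile} has $w_1=1$ and $w_\ell$ a power of $q_\ell$ for each $\ell\ge2$. There is one grid profile per cell, so their number is
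\[
P=M_2\cdots M_L=(1+o(1))\,\mu^{L-1}/(L-1)! .
\]

Consider a weak rule of ratio $C$ for this ranking. We may assume that $C\le P$. All grid profiles have the same set $I_1$, and $|I_1|\le C$. For each grid profile $w$ choose a candidate $v(w)\in I_L(w)\subseteq I_1$ with $v(w)\succeq w$.

For large $r$ we have $C\le(\ln r)^L\le q_\ell^L$. So \eqref{eq:h1} shows that every entry of $k(v(w))-k(w)$ is at most $L$. These entries have a nonnegative sum, so each is at least $-L^2$. A fixed candidate is thus chosen for at most $\Gamma=(2L^2+1)^{L-1}$ grid profiles. It follows that $C\ge P/\Gamma$, which is the bound on $H'_L([r])$.

Now suppose that the rule satisfies \eqref{eq:h3} in every layer. Call a grid profile $w$ \emph{exceptional} if $k(v(w))\ne k(w)$. Some entry $\ell$ of the difference is then positive, and so $v(w)_\ell\ge q_\ell w_\ell$. For given $w_2,\dots,w_\ell$, the set $I_\ell(w)$ is fixed, and by \eqref{eq:h1} it contains at most $C/q_\ell$ candidates $v$ with $v_\ell\ge q_\ell w_\ell$. The number of exceptional profiles is therefore at most
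\[
\sum_{\ell=2}^LM_2\cdots M_\ell\,\frac{\Gamma C}{q_\ell}
=P\sum_{\ell=2}^LO\bigl((\ln\ln r)^{-(\ell-1)}\bigr)=o(P).
\]
The other grid profiles have candidates in distinct cells. Hence $C\ge|I_1|\ge(1-o(1))P$.
\end{proof}

\end{document}
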